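# Relative-Error Value Function Bounds for Bayesian Reinforcement Learning with Sparse Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for model-based Bayesian reinforcement learning (BRL) are guided by upper and lower bounds on the Bayes-optimal value. Standard guarantees control the difference between these bounds. When rewards are many steps away, the value is exponentially small and such guarantees say almost nothing. In this paper, we control the ratio of the bounds. We assume non-negative rewards, a fixed discount factor, and bounded numbers of actions per state and of possible successors per action. The prior must be independent across state-action pairs, but may be arbitrarily weak. We compute bounds within a factor $1+\epsilon$ of each other, and a policy that attains the lower one, in deterministic time polynomial in the input size and $1/\epsilon$. The policy remembers only its last $O(\log(|S|/\epsilon))$ transitions, however distant the rewards are. A window of order $\log|S|$ is necessary, and without independence the problem is NP-hard. We also derive a polynomial-time approximation scheme for the undiscounted time to reach a goal, provided that any unwanted outcome can be corrected in bounded expected time.

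## Introduction

A Bayesian agent treats the dynamics of its environment as a random object and plans over what it may come to learn. The resulting Bayes-optimal policy balances exploration against exploitation exactly. It is defined on a space of beliefs that grows exponentially, so practical planners work with bounds on its value.

Lee and Kim (2015) computed such bounds by adding virtual transitions to a Dirichlet belief, and refined them by AO* search. Their largest domains are grids and a maze, with discount factor 0.95, four actions, and reward at a distant goal. They left scalability as an open challenge. Consider enlarging such a domain while the discount factor stays fixed and the agent knows that moves are local. If the goal is $n$ steps away, the Bayes-optimal value is of order at most $\gamma^n$. Soon every policy is $\epsilon$-optimal in the additive sense, including one that stands still. A meaningful guarantee must be *relative*. Tree search provides one only at depth about $n$, where the tree can be exponentially large.

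In this paper, we show that relative error is achievable in polynomial time when rewards are non-negative, the prior is independent across state-action pairs, and the discount factor and local branching are fixed. The reason is structural. Under every policy, the trajectories that reuse a state-action pair after a long delay contribute an exponentially small *fraction* of the optimal value (Theorem 1). Planning therefore reduces to an ordinary MDP over a short window of recent transitions (Theorem 2). To our knowledge, this is the first relative-error approximation scheme for Bayes-optimal planning on arbitrary transition graphs of bounded out-degree. We then use it to approximate undiscounted navigation when mistakes are recoverable (Theorem 3), and show that both the window length and independence are needed (Theorems 4 and 5).

In a known MDP, long loops can simply be erased, and the reward arrives earlier. In BRL a loop also teaches the agent something, and the rest of its trajectory may rely on the lesson. We find a family of loops whose lessons are rarely consulted. A second agent then skips these loops and imagines them, using a few virtual transitions to keep its imagination consistent with reality.

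## Background and Related Work

We consider a Markov decision process (MDP) with finite state set $S$, action sets $A(s)\subseteq A$, start state $s_0$, and rational discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $N$ be the number of *pairs* $x=(s,a)$. Each pair has a known list $Y_x$ of at most $d$ possible successors, where $d\ge2$, and known rewards $R(x,y)\ge0$.

The transition distributions $\theta^x$ on $Y_x$ are unknown, and are independent under the prior. For a multiset $C$ of outcomes, define

$$m_x(C)=\mathbb E\prod_{y\in C}\theta^x(y),\qquad T_x(y\mid C)=\frac{m_x(C+y)}{m_x(C)} .$$

Thus $T_x(\cdot\mid C)$ is the posterior predictive distribution. For running times, we assume that rewards and moments are rational, and that $m_x(C)$ is computable in time polynomial in the input size and $|C|$. This covers Dirichlet priors with rational counts, known transitions, and finite mixtures of these. Every posterior again has independent rows, so our results apply at every reachable belief.

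A *path* $\omega=((x_p,y_p))_{0\le p<n}$ is a sequence of $|\omega|=n\ge1$ consecutive transitions from $s_0$. Let $C_x(\omega)$ be its multiset of outcomes at $x$, and put

$$P(\omega)=\prod_x m_x(C_x(\omega)),\qquad r(\omega)=\gamma^{n-1}R(x_{n-1},y_{n-1}).$$

Let $\Omega_\pi$ be the set of paths, of all lengths, that agree with a deterministic history-dependent policy $\pi$. Then

$$V^\pi=\sum_{\omega\in\Omega_\pi}P(\omega)r(\omega),\qquad V^*=\sup_\pi V^\pi .$$

This is the Bayes-optimal value (Duff 2002). Randomized policies do not exceed it.

One line of work approximates $V^*$ through optimistic models, as in BEB (Kolter and Ng 2009) and BOLT (Araya-López, Thomas, and Buffet 2012). BOLT uses virtual transitions, which Lee and Kim (2015) developed into two-sided infinite-horizon bounds. The additive error of such models becomes small once the counts are large.

A second line searches the belief tree, either by branch and bound (Ross et al. 2008; Dimitrakakis 2009) or by sampling (Kearns, Mansour, and Ng 2002; Guez, Silver, and Dayan 2012). For fixed $\gamma$, $|A|$ and $d$, exhaustive search achieves additive error $\epsilon R_{\max}$ in polynomial time. Used for relative error, it needs depth of order $\log(R_{\max}/(\epsilon V^*))$, which can be linear in $|S|$. Arumugam and Singh (2022) instead abstract the belief space, at a cost governed by its covering number.

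Short windows are known to give additive guarantees in partially observable MDPs under filter stability or observability (Kara and Yüksel 2022; Golowich, Moitra, and Rohatgi 2022). In those settings, old observations cease to affect the belief. Here the hidden parameter never changes, and old observations affect the belief forever.

Our proofs borrow loop erasure (Lawler 1980) and the counting of path modifications from the study of self-avoiding walks (Kesten 1963). Theorem 1 resembles the renewal structure of self-interacting walks on lattices (Ioffe and Velenik 2008), which involves no controller. Theorem 3 uses the coupling argument of Marton (1986).

## Erasing Long Loops

For a position $p$ of a path, let $f(p)$ be the first position that carries the pair $x_p$. Define

$$\operatorname{age}(p)=p-f(p),\qquad \operatorname{age}(\omega)=\max_p\operatorname{age}(p).$$

A *loop* is an interval of positions $[u,t)$ with $u<t<|\omega|$ and $x_u=x_t$. An *erasure* $E$ is a union of $c(E)$ disjoint, non-adjacent loops. The positions outside $E$ are *retained*. They form a shorter path with the same start state and the same last transition. A retained position is *exposed* if its pair occurs at an earlier erased position. These are the only retained steps whose predictive distributions depend on erased observations.

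We construct erasures by a *sweep* of a range $[p_0,p_1]$ with a threshold $\kappa>0$. Start at $p=p_1$ and repeat the following while $p\ge p_0$. If $\operatorname{age}(p)\ge\kappa$, erase $[f(p),p)$ and move to $f(p)$. Otherwise move to $p-1$. Since $f(p)$ has age zero, the result is an erasure. It has two properties.

- **(S1)** Each loop has length at least $\kappa$, so $c(E)\le|E|/\kappa$.
- **(S2)** Each position in the range with age at least $\kappa$ lies in $(u,t]$ for an erased loop $[u,t)$. Hence there are at most $|E|$ such positions, and those that are retained are right endpoints of loops.

No single threshold keeps the exposed positions few on every path, so we choose it by a pigeonhole argument. Let $q$ be the least power of two with

$$q\ \ge\ H\,\bigl(40\ln q+10\ln(d+2)+4\bigr), \tag{1}$$

and put $j^*=3q\log_2q$ and $K_0=q^{j^*+1}$. Then $16\le q=O(H\log(Hd))$ and $j^*+2\le q^2$.

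**Lemma 1.** *Let $K=\operatorname{age}(\omega)\ge K_0$. There are an erasure $E$, of size $\ell=|E|$, and a position $o$ of age zero such that*

*(a) $\ell\ge K/q$;*

*(b) $c(E)\le\ell/q$, and at most $3\ell/q$ positions are exposed;*

*(c) both endpoints of every erased loop lie in $[o,o+q^3\ell)$.*

*Proof.* Choose $t_0$ of age $K$ and let $o=f(t_0)=t_0-K$. For $j\ge1$, put $\kappa_j=K/q^j$ and

$$B_j=\{p:\ t_0\le p\le t_0+jK,\ \operatorname{age}(p)\ge\kappa_j\}.$$

These sets increase with $j$. Also $\kappa_j\ge1$ for $j\le j^*+1$.

First suppose $|B_1|\le K/q$. Take $E=[o,t_0)$, so that $\ell=K$. An exposed position $p$ has $f(p)<t_0\le p$. It therefore belongs to $B_1$ or to $[t_0,t_0+\kappa_1)$. There are at most $K/q+\lceil\kappa_1\rceil\le3\ell/q$ such positions. The other claims are immediate.

Now suppose $|B_1|>K/q$. There is a $j$ with $1\le j\le j^*$ and

$$|B_{j+1}|\le(1+1/q)\,|B_j|. \tag{2}$$

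Otherwise $|B_{j^*+1}|>2^{j^*/q}K/q=q^2K$, whereas $|B_{j^*+1}|\le(j^*+2)K$.

Sweep the positions of the path in $[t_0,t_0+jK]$ with threshold $\kappa_j$. By (S2), $\ell\ge|B_j|>K/q$, which gives (a). By (S1), $c(E)\le\ell/\kappa_j\le\ell/q$. No age exceeds $K$, so all endpoints lie in $[o,o+(j+1)K]$. Since $(j+1)K<q^3\ell$, this gives (c).

It remains to count the exposed positions. If $p$ is exposed, some erased loop has a right endpoint $t\in[t_0,t_0+jK]$ with $f(p)<t\le p$. In particular, $t_0\le p<t_0+(j+1)K$. There are three possibilities.

- If $\operatorname{age}(p)<\kappa_{j+1}$, then $p\in[t,t+\kappa_{j+1})$.
- If $p\in B_j$, then $p$ is itself a right endpoint, by (S2).
- Otherwise $p\in B_{j+1}\setminus B_j$.

The first two together account for at most $c(E)\lceil\kappa_{j+1}\rceil\le2\ell/q$ positions. By Eq. (2), the third accounts for at most $|B_j|/q\le\ell/q$. □

Fix one such $E$ and $o$ for each path of age at least $K_0$. The *description* of the path consists of the pair $x_o$ and a multiset of tokens:

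- For each erased loop $[u,t)$, it contains $(u-o,\text{left})$ and $(t-o,\text{right})$.
- For each exposed position $p$, it contains $(g-o,i)$. Here $g$ is the first erased position that carries $x_p$, and $i\le d$ is the index of $y_p$ in $Y_{x_p}$.

The description determines $\ell$ and has at most $5\ell/q$ tokens. The next lemma shows that it contains enough information to skip the loops.

**Lemma 2.** *Given a deterministic policy $\pi$ and a description $D$ with erased length $\ell$,*

$$\sum_{\omega\in\Omega_\pi\text{ with description }D}P(\omega)r(\omega)\ \le\ \gamma^\ell\,V^*.$$

*Proof.* We define a randomized policy that runs $\pi$ on a simulated path. It recognizes $o$ as the first position at which $\pi$ selects the pair named in $D$. From then on it knows which positions are erased. No position before $o$ is erased.

At a retained position, it executes the action of $\pi$ in the real environment and appends the real outcome to the simulated path.

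At an erased position $p$ with pair $x$, it takes no real step. Let $g\le p$ be the first erased position that carries $x$. The policy draws an imagined outcome from $T_x(\cdot\mid C)$, where $C$ is the sum of three multisets:

1. the outcomes of $x$ before position $g$;
2. the *virtual* outcomes $i$ listed in the tokens $(g-o,i)$;
3. the outcomes already imagined for $x$.

If an instruction is undefined, or if the real and simulated states differ at a retained position, the policy abandons the simulation and acts arbitrarily.

Let $\omega\in\Omega_\pi$ have description $D$ and $P(\omega)>0$. Along $\omega$, the real and simulated states agree at all retained positions, because each loop ends where it began. Let $C'_x$ be the multiset of retained outcomes of $x$. Every retained occurrence of $x$ after $g$ is exposed, so multisets 1 and 2 sum to exactly $C'_x$. The probabilities of the imagined outcomes of $x$ therefore telescope to $m_x(C_x(\omega))/m_x(C'_x)$. These factors do not depend on $\theta$. Hence the simulated path begins with $\omega$ with probability

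$$\mathbb E\Bigl[\prod_{p\notin E}\theta^{x_p}(y_p)\Bigr]\ \prod_x\frac{m_x(C_x(\omega))}{m_x(C'_x)}=P(\omega),$$

where we used the independence of the rows.

On this event, the policy receives the last reward of $\omega$ exactly $\ell$ steps early. Paths of equal length give disjoint events, and paths of different lengths give rewards at different real times. All other rewards are non-negative. The value of the policy is thus at least $\gamma^{-\ell}$ times the sum in the statement, and it is at most $V^*$. □

Let $V_k^\pi$ be the sum of $P(\omega)r(\omega)$ over the paths in $\Omega_\pi$ of age at most $k$. These paths may be much longer than $k$. We then obtain the following result:

**Theorem 1.** *For any prior with independent rows and at most $d$ successors per pair, any non-negative rewards, any deterministic policy $\pi$, and any $k\ge K_0$,*

$$0\ \le\ V^\pi-V_k^\pi\ \le\ 3HN\,e^{-k/(2Hq)}\,V^*.$$

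*Proof.* We count the descriptions with erased length $\ell$. By Lemma 1(c), there are at most $q^3\ell(d+2)$ possible tokens. For any $z\in(0,1)$, the number of multisets of at most $5\ell/q$ of them is at most

$$z^{-5\ell/q}\,(1-z)^{-q^3\ell(d+2)}.$$

Take $z=1/(q^4(d+2))$ and use $(1-z)^{-1}\le e^{2z}$. The count is then at most

$$\exp\Bigl(\frac{\ell}{q}\bigl(20\ln q+5\ln(d+2)+2\bigr)\Bigr)\le e^{\ell/(2H)}$$

by Eq. (1). There are $N$ choices for $x_o$. A path of age greater than $k$ has $\ell>k/q$, and $\gamma\le e^{-1/H}$. Lemma 2 now gives

$$V^\pi-V_k^\pi\le NV^*\sum_{\ell>k/q}e^{-\ell/(2H)}\le(2H+1)\,N\,e^{-k/(2Hq)}\,V^*.\qquad\square$$

The relative error does not depend on the strength of the prior, the sizes of the rewards, or their distance from the start.

## Upper and Lower Bounds with Relative Error

Theorem 1 suggests planning over paths of small age. Checking the age exactly would require remembering every pair used so far, so we check it only within a window.

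For integers $k\ge1$ and $w\ge2k$, define the *window model* $\mathcal M(k,w)$. This is an MDP with known dynamics. Its state consists of the environment state and the last $w$ transitions, or all transitions if there have been fewer. Selecting a pair $x$ has the following effect.

- If $x$ occurs in the window more than $k$ steps ago, the process terminates with no further reward.
- Otherwise the outcome $y$ is drawn from $T_x(\cdot\mid C)$, where $C$ holds the outcomes of $x$ in the window. The reward is $R(x,y)$.

In the unreachable case $m_x(C)=0$, the process also terminates. Let $W^\pi$ be the value of a policy $\pi$ in this model, starting from $s_0$ with an empty window, and let $W$ be the optimal value.

Call a path *admissible* if no two occurrences of a pair are at a distance in $(k,w]$. On such a path, the relation "same pair, at distance at most $k$" is transitive, because $w\ge2k$. Call its equivalence classes *cells*. The probability of an admissible path in the window model is

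$$\hat P(\omega)=\prod_{\text{cells}}m_x(\text{outcomes in the cell}),$$

where $x$ is the pair of the cell. Every path of age at most $k$ is admissible and has $\hat P(\omega)=P(\omega)$.

The model treats a forgotten pair as new, so an agent could wait for bad news to leave the window. The next lemma shows that this gains little.

**Lemma 3.** *For any deterministic policy $\pi$,*

$$0\ \le\ W^\pi-V_k^\pi\ \le\ HN\,d^k\gamma^w\,W.$$

*Proof.* The difference is the sum of $\hat P(\omega)r(\omega)$ over the admissible $\omega\in\Omega_\pi$ of age greater than $k$. On such a path, some pair occurs twice at distance greater than $w$. Let $u$ be the first position whose pair recurs more than $w$ steps later, and let $t$ be the last occurrence of that pair. Then $u$ has age zero, and no pair occurs both before $u$ and at or after $t$. Erasing $[u,t)$ therefore leaves an admissible path.

Describe $\omega$ by the pair $x_u$, the length $\ell=t-u>w$, and the indices of the outcomes at positions $t-k,\dots,t-1$. There are at most $Nd^k$ descriptions for each $\ell$.

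Given a description, consider the following policy for the window model. It simulates $\pi$ as in Lemma 2, taking real steps outside $[u,t)$. In $[u,t-k)$, it imagines outcomes by applying the law of the window model to the simulated path. In $[t-k,t)$, it reads them from the description.

The parts of $\omega$ before $u$ and from $t$ onward share no pair. So this policy generates $\omega$ with probability $\hat P(\omega_{<t-k})\hat P(\omega_{\ge t})$, where the suffix is evaluated from an empty window. This is at least $\hat P(\omega)$. Indeed, no cell meets both $[0,t-k)$ and $[t,|\omega|)$, and removing outcomes from a multiset cannot decrease $m_x$.

The last reward arrives $\ell$ steps early. As in Lemma 2, the paths with a given description contribute at most $\gamma^\ell W$. Summing over $\ell>w$ and over descriptions completes the proof. □

**Algorithm 1** Window Bounds

> **Input:** the prior, the rewards, the start state $s_0$, and $\epsilon\in(0,1]$
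>
> 1. $k\leftarrow\max\{K_0,\ \lceil2Hq\ln(12HN/\epsilon)\rceil\}$
> 2. $w\leftarrow\lceil Hk(2+\ln d)\rceil$
> 3. Solve $\mathcal M(k,w)$ by linear programming, obtaining $W$ and an optimal deterministic stationary policy $\hat\pi$
> 4. **return** $L=(1-\epsilon/4)W$, $\ U=W/(1-\epsilon/4)$, and $\hat\pi$

In the real environment, $\hat\pi$ is applied to the current state and the last $w$ real transitions.

**Theorem 2.** *For any prior with independent rows and at most $d$ successors per pair, and any non-negative rewards, Algorithm 1 returns*

$$L\ \le\ V^{\hat\pi}\ \le\ V^*\ \le\ U\ \le\ (1+\epsilon)L.$$

*For fixed $\gamma$ and $d$, the window has length $w=O(\log(2N/\epsilon))$. If $|A|$ is also fixed, the running time is polynomial in the input size and $1/\epsilon$. For unbounded $|A|$ it is quasi-polynomial.*

*Proof.* The choice of $k$ makes the factor in Theorem 1 at most $\epsilon/4$. For every deterministic $\pi$, we then have

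$$V^\pi\le V_k^\pi+\tfrac\epsilon4V^*\le W+\tfrac\epsilon4V^*.$$

Taking the supremum gives $V^*\le U$.

The choice of $w$ gives $HNd^k\gamma^w\le HNe^{-2k}\le\epsilon/4$. Lemma 3 applied to $\hat\pi$ then gives $V^{\hat\pi}\ge V_k^{\hat\pi}\ge L$. Finally, $(1-\epsilon/4)^{-2}\le1+\epsilon$.

A window is determined by its first state and its sequence of actions and outcome indices. The model therefore has $O(|S|(|A|d)^w)$ states. Its coefficients are rational, so it can be solved exactly in time polynomial in this number and the input size. □

For fixed $|A|$ and $d$, the degree of the polynomial is $\tilde O(H^3)$. The leading constant, which comes from $K_0$, is doubly exponential in $\tilde O(H)$. The theorem establishes tractability, but these parameter choices are too large for practical use.

## Undiscounted Navigation

Relative error also gives access to problems without discounting. Let there be an absorbing goal state other than $s_0$. Let $J^*$ be the least expected number of steps to reach it, averaged over the prior, and assume $J^*<\infty$. The relevant horizon can now grow linearly with $|S|$.

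**Definition 1.** *A problem is $\tau$-recoverable, for $\tau\ge1$, if for every pair $x$ and all $y,y'\in Y_x$ we are given a policy that leads from $y$ to $y'$ or to the goal in at most $\tau$ expected steps, for almost every $\theta$.*

For example, consider a maze in which a move may slip to any neighboring cell, but is known to succeed with probability at least $2/3$. Moving toward a target reduces the distance by at least $1/3$ per step in expectation, so $\tau=6$ suffices.

**Theorem 3.** *Fix $|A|$, $d$, $\tau$ and $\epsilon\in(0,1]$. For $\tau$-recoverable problems with independent rows, one can construct in polynomial time a randomized policy whose expected number of steps to the goal is at most $(1+\epsilon)J^*$. Apart from calls to the recovery policies, each step takes expected time polynomial in the input size and the number of steps so far.*

*Proof.* The policy will follow a random path drawn from a discounted window model, and recover whenever reality departs from that path.

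*The target path.* Put $\nu=\lceil30\tau^2/\epsilon\rceil$ and $\alpha=1/\nu$. Define $\sigma_0=\nu$ and $\sigma_{i+1}=\sigma_i^5$. Set $H=\sigma_\nu$, $\gamma=1-1/H$, and $\lambda=-\ln\gamma\le2/H$. Give reward 1 for entering the goal and 0 otherwise, and run Algorithm 1 with accuracy $\alpha/H$. Then $W\ge\gamma^\alpha V^*$, and Jensen's inequality gives $\gamma V^*\ge\gamma^{J^*}$. Hence

$$\Phi:=-\lambda^{-1}\ln(\gamma W)\le J^*+\alpha\le(1+\alpha)J^*. \tag{3}$$

On the admissible paths of $\hat\pi$ that end by entering the goal, define the distribution

$$Q(\omega)=\hat P(\omega)\gamma^{|\omega|-1}/W.$$

It is a Markov chain on window states. A transition from $z$ to $z'$ has its model probability multiplied by $(R+\gamma W(z'))/W(z)$, where $W(\cdot)$ is the computed value function. Write $n=|\omega|$, which has finite mean under $Q$. We have

$$\Delta:=\mathbb E_Q\ln(Q/\hat P)=\lambda(\Phi-\mathbb E_Qn).$$

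Since $\hat P$ has total mass at most 1 on these paths, $\Delta\ge0$. Thus

$$\mathbb E_Qn\le\Phi,\qquad\Delta\le\lambda\Phi. \tag{4}$$

*Tracking the path.* Let $E=E(\omega)$ be any rule that assigns an erasure to each path. The *tracking agent* first samples $E$ from its law under $Q$. It then generates $\omega$ from $Q(\cdot\mid E)$, one position at a time. At an erased position, it only samples $y_p$.

At a retained position, it executes $x_p$ and observes a real outcome. Call this a *main step*. The real outcome has the predictive law given the earlier main steps at $x_p$. The agent draws $y_p$ from a maximal coupling of this law with $Q(\cdot\mid E,\omega_{<p})$. If the two outcomes differ, which we call a *mismatch*, it recovers to $y_p$ and discards what it observes on the way.

For the analysis, draw the outcomes of the main steps in advance, independently given $\theta$. The simulation is then defined even if the real agent reaches the goal early, and $\omega$ has law $Q$. The expected number of real steps is at most $\mathbb E[n-|E|]$ plus $\tau$ times the expected number of mismatches.

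Fix an integer $\sigma\le w$. Call $p$ *regular* if $\operatorname{age}(p)<\sigma$ and no position in $[f(p),p]$ is erased. Let $G$ be the number of retained positions of age at least $\sigma$. At most $G+\sigma c(E)$ retained positions are not regular.

Consider a regular position whose pair has had no earlier mismatch. All earlier occurrences of the pair are regular and lie in the window, so the real outcome has law $\hat P(\cdot\mid\omega_{<p})$. The probability of a mismatch is therefore the total variation distance $\delta_p$ between this law and $Q(\cdot\mid E,\omega_{<p})$. Each pair has at most $\sigma$ regular positions. Charging its regular mismatches to the first one bounds their expected total by $\sigma\,\mathbb E\sum_{p<n}\delta_p$.

By the chain rule, the expected sum of the corresponding relative entropies is

$$\mathbb E\ln\frac{Q(\omega\mid E)}{\hat P(\omega)}=\Delta+\operatorname{Ent}(E),$$

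where $\operatorname{Ent}$ is Shannon entropy. Pinsker's inequality and Cauchy-Schwarz now bound the expected cost of the tracking agent by

$$\mathbb E[n-|E|]+\tau\Bigl(\mathbb EG+\sigma\,\mathbb Ec(E)+\sigma\sqrt{\tfrac12\,\mathbb En\,\bigl(\Delta+\operatorname{Ent}(E)\bigr)}\Bigr). \tag{5}$$

*Old positions are rare.* The $\nu$ bands $[\sigma_i,\sigma_{i+1})$, for $0\le i<\nu$, are disjoint. For one of them, say $[\sigma,\Lambda)$ with $\Lambda=\sigma^5$, the expected number of positions with age in the band is at most $\alpha\Phi$. Note that $\Lambda\le H\le w$.

Let $E$ be the sweep of the whole path with threshold $\Lambda$. By (S1) and (S2), $c(E)\le n/\Lambda$ and

$$\mathbb EG+\sigma\,\mathbb Ec(E)\le\alpha\Phi+(\sigma+1)\Phi/\Lambda\le2\alpha\Phi.$$

To bound the entropy, encode $E$ by $c=c(E)$ and the $2c$ gaps between successive endpoints, starting from position 0. Assign $c$ the probability $(1-1/\Lambda)\Lambda^{-c}$, and assign each gap $h$ the probability $\Lambda^{-1}(1-1/\Lambda)^h$. The gaps sum to at most $n$, so

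$$\operatorname{Ent}(E)\le\mathbb E\Bigl[3c\ln\Lambda+\frac{2(n+1)}\Lambda\Bigr]\le\frac{(3\ln\Lambda+4)\,\Phi}{\Lambda}.$$

Also $\Delta\le2\Phi/\Lambda$ by Eq. (4). Since $\sigma\ge\nu\ge30$, the last term inside the parentheses of Eq. (5) is at most

$$\Phi\sqrt{\frac{15\ln\sigma+6}{2\sigma^3}}\le\frac\Phi\sigma\le\alpha\Phi.$$

This tracking agent need not be efficient, but it is a valid policy. Therefore

$$J^*\le\Phi-\mathbb E|E|+3\tau\alpha\Phi.$$

Eq. (3) gives $J^*\ge(1-\alpha)\Phi$, so $\mathbb E|E|\le4\tau\alpha\Phi$. By (S2) and the choice of band, the expected number of *all* positions of age at least $\sigma$ is at most $5\tau\alpha\Phi$.

*The efficient policy.* Run the tracking agent with $E=\emptyset$. It needs only the transition probabilities of $Q$ and the posterior predictives. By Eqs. (3) and (5), its expected cost is at most

$$\Phi+\tau(5\tau\alpha+\alpha)\Phi\le(1+6\tau^2\alpha)(1+\alpha)J^*\le(1+\epsilon)J^*.$$

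Since $H$ depends only on $\tau$ and $\epsilon$, Theorem 2 gives the running time. □

## Analysis of the Window Length and Independence

We first show that the window in Theorem 2 has the right dependence on the number of states. A *$k$-window policy* chooses its action, possibly at random, from the time, the current state, and the last $k$ transitions.

**Theorem 4.** *Let $n,k\ge1$ and $\beta=\gamma^{k+2}\le1/64$. There is a problem with independent rows, $|A|=2$, $d=3$, and $n(k+3)+1$ states in which every $k$-window policy has value at most $(1-\beta/64)^nV^*$.*

*Proof.* Place $n$ stages in series, with reward 1 for completing the last. Each stage has one decision state with two actions. Success completes the stage. Failure leads to one of two states $y_1,y_2$. Both lead into the same corridor of $k$ states, which returns to the decision state. These $k+2$ states have one action each. Each failure thus discounts the reward by $\beta$, and its outcome leaves the window before the next decision.

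The first action is known to succeed with probability $1/2$, and otherwise leads to $y_1$. The second has two equally likely types, drawn independently for each stage. One type succeeds with probability $3/4$ and fails to $y_1$. The other succeeds with probability $1/4$ and fails to $y_2$.

Let $F$ be the number of failures in a stage, and condition on the history before that stage. Every policy has $\Pr(F=0)=1/2$. A $k$-window policy selects its second attempt without knowing how the first failed, so $\Pr(F=1)\le1/4$. Hence

$$\mathbb E\beta^F\le\tfrac12+\tfrac\beta4+\beta^2.$$

An unrestricted policy can try the uncertain action, repeat it after $y_1$, and switch after $y_2$. This gives $\Pr(F=1)=\frac18\cdot\frac34+\frac38\cdot\frac12=\frac9{32}$, so $\mathbb E\beta^F\ge\frac12+\frac{9\beta}{32}$. The ratio of the two bounds is at most $1-\beta/64$. Multiplying over the stages proves the claim. □

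For fixed $\gamma$ and $\epsilon$, a window of length $\Omega(\log|S|)$ is therefore necessary.

We next show that independence cannot be dropped. The reduction adapts the hidden-clause construction of Papadimitriou and Tsitsiklis (1987).

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $|A|=d=2$. For priors that are uniform over a given list of deterministic MDPs, it is NP-hard to compute bounds $L\le V^*\le U$ with $U\le cL$, for any constant $c<8/7$.*

*Proof.* For every $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\eta$ of the clauses can be satisfied (Håstad 2001).

Given a formula with $n$ variables, use one MDP per clause. The states form two layered tracks, *unsatisfied* and *satisfied*, and the agent starts on the first. At step $i$, it assigns variable $i$. It moves permanently to the satisfied track if this assignment satisfies the hidden clause. It receives reward 1 at step $n$ if it ends on that track.

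A deterministic policy makes one fixed sequence of choices while on the unsatisfied track. Hence $V^*$ is $\gamma^{n-1}$ times the largest satisfiable fraction of clauses, and the bounds would distinguish the two cases for small enough $\eta$. □

## Conclusion and Future Work

We showed that, for non-negative rewards and sparse independent priors, the Bayes-optimal value has a fully polynomial relative-error approximation scheme at every fixed discount factor and number of actions. The required window grows only logarithmically with the number of states, even though the belief itself never forgets. The same bounds yield an approximation scheme for undiscounted navigation when mistakes can be corrected in bounded expected time.

Two questions remain open. First, our threshold $K_0$ is exponential in $\tilde O(H)$, and we do not know whether a window polynomial in $H$ suffices. Second, the bounds are certified only for windows beyond that threshold. Certificates for short windows would allow the model to initialize a real-time search such as that of Lee and Kim (2015).
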